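# With Tie-Breaking, Clusters of at Most Three Nodes Make Pooled-Substructure GNNs Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled-Substructure-Aware GNNs (PSA-GNNs) pass messages inside the padded clusters of a graph partition, at linear cost per layer. They are known to separate some graphs that coarsening does not. We show that a suitable partition lets them separate all graphs. We construct a polynomial-time, structure-based pooling policy whose clusters have at most three nodes. Under this policy, for every $n$, a PSA-GNN with $O(n)$ layers and sufficient width distinguishes all non-isomorphic graphs with at most $n$ nodes. The network receives one partition and the usual core/halo bit, but no node identifiers. The policy breaks ties, and the guarantee holds however they are broken. Two lower bounds complement the construction. No policy with clusters of size $o(N/\log N)$ makes one-step coarsening complete on $N$-node graphs for large even $N$, even with message passing inside clusters. No permutation-equivariant partition policy makes PSA-GNN complete.

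## 1 Introduction

Graph pooling groups nodes into clusters and replaces each cluster by a supernode. Pooling driven by message-passing features cannot exceed the Weisfeiler-Leman (WL) test, while pooling driven by graph structure can [2, 3]. Sbicego, Dong and Thanou [1] proposed keeping the clusters as subgraphs. They compare immediate coarsening (Pool-GNN), coarsening after message passing inside clusters (IP-GNN), and message passing on padded clusters (PSA-GNN). They prove that these form a hierarchy, and witness each strict step by a pair of graphs with a chosen partition. This leaves open how expressive PSA-GNN can become when the partition is chosen well.

Message passing is universal when nodes carry identifiers [5–9], but a partition does not supply them. Clusters are anonymous, and a PSA-GNN node learns only which nearby nodes share a cluster. For example, take many disjoint copies of the Petersen graph. The node representations in a copy depend only on how that copy is partitioned. Under every policy, therefore, only a bounded number of distinct representations occur.

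We show that a partition into very small clusters is nevertheless enough. Our contributions are as follows.

- **A Substitute for Node Identifiers (Section 3.1).** We introduce *knot-free* colorings. They may have large color classes, yet their color statistics determine a graph among all knot-free colored graphs.

- **A Complete Pooling Policy (Sections 3.2 and 3.3).** We give a polynomial-time policy, with arbitrary tie-breaking and clusters of at most three nodes, under which the PSA-GNN coloring of every graph is knot-free. With linear depth and sufficient width, the unchanged architecture then computes every graph invariant on graphs up to a given size.

- **Lower Bounds (Section 4).** Both the architecture and the tie-breaking matter. One-step IP-GNN and Pool-GNN are incomplete under every policy with clusters of size $o(N/\log N)$. PSA-GNN is incomplete under every equivariant partition policy.

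## 2 Background

**Notation.** Graphs $G=(V,E)$ are finite, simple and undirected, with $N$ nodes and $M$ edges. The neighborhood of $v$ is $\mathcal N(v)$. Node features are one-hot vectors from a fixed finite set, and isomorphisms preserve them. A *policy* maps a graph to a partition of its nodes into clusters. It may use the node order to break ties. Distinct nodes of one cluster are *mates*, and two nodes are *near* if their distance in $G$ is at most two.

**Definition 1 (Completeness).** An architecture is *complete* on a class of graphs under a policy if some network gives different outputs to every two non-isomorphic graphs of the class, whatever their node orders.

**PSA-GNN.** We use the padded architecture of [1]. The padded subgraph $\hat G_i$ of a cluster $\mathcal A_i$ consists of $\mathcal A_i$, all edges meeting $\mathcal A_i$, and their endpoints. A node $v$ of $\hat G_i$ has a *copy* $(v,i)$, marked as *core* if $v\in\mathcal A_i$ and as *halo* otherwise. No other markings are used. A layer computes
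$$\mathbf X_i'=L^{\rm sg}(\mathbf A_i,\mathbf X_i)+\big(L^{\rm graph}(\mathbf A,\bar{\mathbf X})\big)_{\pi_i}.$$
Here $\mathbf A_i$ and $\mathbf A$ are the adjacency matrices of $\hat G_i$ and $G$, the matrix $\bar{\mathbf X}$ averages the copies of each node, and $(\cdot)_{\pi_i}$ restricts to the nodes of $\hat G_i$. Both branches are GIN layers [4]. The readout sums within each subgraph and applies a DeepSets network.

**Equitable partitions.** We call the parts of a coloring *classes*, to keep them apart from clusters. A partition $\mathcal C$ is *equitable* if, for all classes $C$ and $D$, every node of $C$ has the same number $d(C,D)$ of neighbors in $D$. To *individualize* a node is to make it a singleton class. To *stabilize* a partition is to pass to its coarsest equitable refinement, which takes polynomial time. For $W\subseteq V$, let $\mathcal C^W$ be the partition that agrees with $\mathcal C$ on $W$ and has singleton classes outside $W$.

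## 3 From Small Clusters to Complete Expressivity

### 3.1 Colorings That Determine the Graph

We first isolate the information that PSA-GNN extracts from a partition.

**Lemma 2.** For every $n$, there is a node coloring $\chi$ of partitioned graphs with at most $n$ nodes whose histogram is computed by a PSA-GNN with $O(n)$ layers. Any two nodes of equal color, in the same graph or in different graphs, have

1. the same features and the same multiset of neighbor colors;
2. the same number of adjacent mates and the same set of colors of near mates.

Color statistics determine the edges between two classes when all or none of these edges are present. The next definition concerns the remaining edges.

**Definition 3 (Knots).** Two classes, possibly equal, are *mixed* if both an edge and a non-edge run between them. A non-edge always has distinct endpoints. An edge is *loose* if it joins mixed classes. A set $W$ with $|W|\ge2$ is a *$\mathcal C$-knot* if it is connected by the loose edges of $G[W]$, taken with respect to the restriction of $\mathcal C$ to $W$.

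For example, a monochromatic 6-cycle is a knot. Two disjoint monochromatic triangles contain no knot, because no edge is loose once we restrict to one triangle. Both graphs have the same color statistics, but only one is knot-free. This is true in general.

**Proposition 4.** Let $\chi$ be an equitable coloring of the disjoint union of $G$ and $H$, with every color occurring equally often in both. If neither graph contains a $\chi$-knot, then there is a color-preserving isomorphism from $G$ to $H$.

### 3.2 A Pooling Policy That Removes All Knots

Suppose the network can already recognize two classes $C$ and $C'$, and exactly one cluster $\{p,p'\}$ of near nodes joins them. Then it can recognize $p$ and $p'$ individually. This splits further classes, which can be joined by further pairs. The difficulty is to keep this process going: a node can be used only once, mates must be near, and no later pair may imitate an earlier one.

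Let $\mathcal C$ be equitable. A *piece* is a connected component, with at least two nodes, of the graph of loose edges. A *block* is the union of the classes in a connected component of the relation "mixed"; a class that is mixed with no class lies in no block. A set is *tight* if its nodes are pairwise near.

The policy $\pi^\star$ treats each connected component separately, so assume that $G$ is connected. All unspecified choices are arbitrary.

**Start.** Let $\mathcal C=\{V\}$. If $G$ has diameter at least three, create a *root cluster* $\{a,b,c\}$ with
$$\operatorname{dist}(a,b)=1,\qquad \operatorname{dist}(b,c)=2,\qquad \operatorname{dist}(a,c)=3,$$
and individualize its three nodes. In either case, stabilize $\mathcal C$ and run a stage on $(R,\mathcal C^R)$ for every maximal $\mathcal C$-knot $R$.

**State of a stage.** A stage on the *region* $R$ maintains its own equitable partition $\mathcal C$. It also divides $R$ into *used* nodes, some tight sets called *groups*, and *open* nodes. Each of these sets is a union of classes. Initially all of $R$ is open. Used nodes and nodes in groups are *closed*. A block is *active* if one of its pieces contains two nodes of the same closed class.

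An ordered pair $(C,C')$ of distinct classes, with $C$ in a block, is *available* in either of two cases:

- **(A)** $C$ is a proper subset of a group $\Gamma$, and $C'$ is a largest class in $\Gamma\setminus C$.
- **(B)** Both classes are open, $C$ is tight, and they are mixed with each other or with a common class.

**Pair step on an available pair $(C,C')$.**

1. Choose $p\in C$ in a largest piece of its block.
2. Choose $p'\in C'$ near $p$. If $C$ and $C'$ are mixed, choose it adjacent to $p$. If $C'$ lies in a different block, choose it in a largest piece of that block.
3. In case (A), replace $\Gamma$ by the groups $C$ and $\Gamma\setminus C$. In both cases, make each open tight class in a block containing $p$ or $p'$ into a new group.
4. Create the cluster $\{p,p'\}$, move its nodes to the used set, individualize both, and stabilize $\mathcal C$.

**Triple step, when $R$ is a single class.** Let $J$ be whichever of the regular graph $G[R]$ and its complement has smaller degree, either one in case of a tie. Choose distinct $a,b,c\in R$ such that $ab$ is the only edge of $J$ among them. Create the cluster $T=\{a,b,c\}$, mark its nodes as used, and make $R\setminus T$ a group. Split $R$ into $\{a,b\}$, $\{c\}$ and $R\setminus T$, and stabilize $\mathcal C$.

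**Running a stage.** Begin with a triple step if $R$ is a single class, and with a pair step otherwise. Perform pair steps as long as some block is active. Then run a *child stage* on $(W,\mathcal C^W)$ for every maximal $\mathcal C$-knot $W$.

Nodes that are never used become singleton clusters. The next proposition is the combinatorial core of the construction.

**Proposition 5.** Every step required by $\pi^\star$ can be carried out. The policy runs in polynomial time and outputs a partition into clusters of at most three nodes.

The network sees only the final clusters. It is not told their order or the partitions $\mathcal C$. Its colors still recover enough of this information.

**Proposition 6.** If $G$ has at most $n$ nodes and is partitioned by any run of $\pi^\star$, then $G$ contains no knot for the coloring $\chi$ of Lemma 2.

### 3.3 Expressivity and Scalability

Propositions 4–6 give our main result.

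**Theorem 7.** For every $n$, PSA-GNN with $O(n)$ layers and sufficient width is complete under $\pi^\star$ on graphs with at most $n$ nodes. Moreover, every isomorphism-invariant real function on these graphs is computed exactly by such a network. Both statements hold simultaneously for all tie-breaking choices of $\pi^\star$.

The networks in the second statement are permutation-invariant as a whole, although the partition is not equivariant. For every $k$ and sufficiently large $n$, they are thus strictly more expressive than $k$-WL on graphs with at most $n$ nodes [10].

The padded subgraphs have at most $N+2M$ nodes and $2M$ edges in total. The overhead factor of [1] therefore satisfies
$$c_{\pi^\star}=\frac{\sum_i(|V(\hat G_i)|+|E(\hat G_i)|)}{N+M}\le4,$$
and each layer sends $O(N+M)$ messages. The theorem does not bound the width and does not give an efficient isomorphism test. Isomorphic graphs may receive different histograms, which the prediction head maps to the same value.

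## 4 Limits of Coarsening and of Equivariant Policies

One might suspect that a policy this free could make any pooling architecture complete. To rule this out, consider IP-GNN with one pooling step, as in [1]. It applies message passing bounded by 1-WL on $G$, then inside the clusters, and then on the coarsened graph. We allow the coarsened edges to carry the numbers of crossing edges. Pool-GNN is a special case.

**Proposition 8.** Let $s=o(N/\log N)$. For all sufficiently large even $N$, no policy with clusters of at most $s$ nodes makes one-step IP-GNN complete on $N$-node graphs. The policy may break ties and use unlimited computation.

A policy is *equivariant* if it commutes with every relabeling of the nodes. Tie-breaking cannot be removed from Theorem 7, even if large clusters are allowed.

**Proposition 9.** No equivariant partition policy makes PSA-GNN complete on 13-node graphs.

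## 5 Related Work

**Graph pooling and Subgraph GNNs.** Bianchi and Lachi [2] give conditions under which pooling preserves expressivity, and Lachi et al. [3] give conditions under which it increases expressivity. The closest work is [1], whose architecture we use and whose layer derives from DSS-GNN [11]. Standard node-based Subgraph GNNs are bounded by 3-WL [12]. Coarsening-based Subgraph GNNs [13] can exceed node-based ones and keep a full copy of the graph for each supernode. To our knowledge, no earlier work obtains completeness on all graphs from one partition into anonymous clusters of bounded size.

**Symmetry breaking.** Universality is known for message passing with identifiers [5], random features [6], disambiguating colors [7] and individualized nodes [8, 9]. These methods attach labels from an unbounded set to the nodes. Our policy communicates with the network only through cluster membership. Ellingham and Schroeder [17] study unlabeled partitions that destroy all automorphisms. Our partitions may leave many automorphisms, but they must be readable by message passing.

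**Individualization and refinement.** Alternating these two operations is the basis of practical isomorphism solvers [14]. Kiefer and Neuen [15] combine them with complementing edges between classes and splitting into components. Our recursion on knots follows that idea, and knot-free colorings are a special case of their colored graphs of WL depth zero. Blocks are close to the anisotropic components of Arvind et al. [16]. In those settings any node can be individualized at will. The new step here is to simulate enough individualizations by disjoint, unlabeled, local clusters, and to decode the graph from the resulting histogram.

## 6 Conclusion

With tie-breaking, linear depth and sufficient width, one partition into clusters of at most three nodes raises PSA-GNN to full expressivity. One-step coarsening cannot achieve this with clusters of any size $o(N/\log N)$.

Singleton clusters give only 1-WL, so the smallest sufficient cluster size is two or three. We do not determine which. Our clusters have diameter at most three in $G$ but need not be connected, and we leave open whether connected clusters suffice. The results concern expressivity and make no claim about training or generalization.

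## Appendix Overview

- **Appendix A: Proofs for Complete Expressivity.** We prove the statements of Section 3.
- **Appendix B: Proofs for the Lower Bounds.** We prove the statements of Section 4.

## A Proofs for Complete Expressivity

**Basic facts.** Looseness is *monotone*: a loose edge stays loose if we enlarge the node set or coarsen the partition. We also use four facts about an equitable partition $\mathcal C$.

**(E1)** *If $C$ and $D$ are mixed, every node of $C$ has a neighbor and a non-neighbor in $D$, other than itself. In particular, singleton classes lie in no block.*

This is immediate from equitability.

**(E2)** *A block $B$ is a disjoint union of pieces. For a piece $K\subseteq B$ and a class $C\subseteq B$, we have $|K\cap C|/|C|=|K|/|B|$.*

The first claim follows from (E1). For mixed $C,D\subseteq B$, counting edges gives $|K\cap C|\,d(C,D)=|K\cap D|\,d(D,C)$ and $|C|\,d(C,D)=|D|\,d(D,C)$. The ratio is therefore the same for all classes of $B$.

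**(E3)** *If we individualize nodes outside a block $B$ and stabilize, then $B$ remains a block with the same classes.*

Every node outside $B$ is adjacent to all or none of each class of $B$. Hence $\mathcal C^B$ is equitable, and no class of $B$ splits. Unmixed pairs stay unmixed.

**(E4)** *If $K$ is a piece or a maximal knot, then $\mathcal C^K$ is equitable. The maximal knots are disjoint and can be found in polynomial time.*

No loose edge leaves a piece $K$. So the nodes of $C\cap K$ have the same neighbors outside $K$, and hence equally many neighbors in each $D\cap K$. By monotonicity, every knot lies in a piece. Starting from the pieces of $\mathcal C$, repeatedly replace each set $K$ by the pieces of $\mathcal C^K$. When nothing changes, the remaining sets are the maximal knots.

### A.1 Proof of Lemma 2

**The coloring.** Let $c_0(v,i)$ consist of the feature of $v$ and the core/halo bit. Let $\chi_t(v)$ be the value of $c_t$ on the core copy of $v$, and set
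$$c_{t+1}(v,i)=\Big(c_t(v,i),\ \{\!\{c_t(w,i):vw\in E(\hat G_i)\}\!\},\ \chi_t(v)\Big).$$

Consider the disjoint union of two partitioned graphs with at most $n$ nodes each. All neighbors of a halo copy are core copies. Its color at time $t+1$ therefore carries the same information as $\chi_t(v)$ together with the $\chi_t$-colors of these neighbors. Thus, if $\chi_{t-1}$ and $\chi_{t+1}$ have the same classes, so do $c_t$ and $c_{t+1}$. There are at most $2n$ nodes, so the coloring of copies is stable by time $4n$. Put $\chi=\chi_{4n}$.

**Properties.** The stable color of a copy $(w,i)$ determines $\chi(w)$. The core copy of $v$ is adjacent to one copy of each neighbor of $v$. This gives property 1.

By stability, $\chi(v)$ also determines the number of walks of each length from the core copy $(v,i)$ to core copies of a given color $\gamma$ in $\hat G_i$. Walks of length one count adjacent mates of color $\gamma$. The number of walks of length two is
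$$\sum_{u\in\mathcal A_i,\ \chi(u)=\gamma}|\mathcal N(u)\cap\mathcal N(v)|.$$
The possible term $u=v$ equals the degree of $v$, which is known. Subtracting it shows whether some mate of color $\gamma$ shares a neighbor with $v$. This gives property 2.

**Realization.** A GIN layer applies an MLP to $(1+\varepsilon)h_v+\sum_{w\sim v}h_w$. For irrational $\varepsilon$ and rational features, this vector determines both $h_v$ and the sum. Only finitely many inputs occur, so the layer can compute any function of these two.

Suppose the features are one-hot codes of $c_t$. The subgraph branch computes a code for the first two entries of $c_{t+1}$. In separate coordinates, the graph branch computes a code for $\chi_t(v)$, the only core color in the support of $\bar{\mathbf X}_v$. A second layer recodes the result as a one-hot vector. One initial layer encodes $c_0$, and the last layer outputs zero on halo copies. Summing over all copies gives the histogram of $\chi$. ∎

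### A.2 Proof of Proposition 4

We use induction on the number of nodes. Let $n_\gamma$ be the number of nodes of color $\gamma$ in each graph, and let $\delta_{\beta\gamma}$ be the Kronecker delta. In either graph, colors $\beta,\gamma$ are mixed exactly when $0<d(\beta,\gamma)<n_\gamma-\delta_{\beta\gamma}$. The blocks of $G$ and $H$ therefore correspond.

Take pieces $K$ of $G$ and $L$ of $H$ in corresponding blocks. Write $K_\gamma$ and $L_\gamma$ for their nodes of color $\gamma$. Since $K$ is not a knot, some edge $uv$ inside $K$ is loose in $G$ but not in $G[K]$. Let $u$ and $v$ have colors $\beta$ and $\gamma$. Then $u$ is adjacent to every other node of $K_\gamma$, and all its neighbors of color $\gamma$ lie in $K$. Hence
$$|K_\gamma|=d(\beta,\gamma)+\delta_{\beta\gamma}.$$
By (E2), $L$ has a node of color $\beta$. Its neighbors of color $\gamma$ lie in $L$, so $|L_\gamma|\ge|K_\gamma|$. Then (E2) gives $|L|\ge|K|$, and equality holds by symmetry. Consequently $K$ and $L$ have the same color counts, and the two blocks have equally many pieces.

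The coloring is equitable on the disjoint union of $G[K]$ and $H[L]$. Indeed, degrees between mixed colors are inherited, and the other degrees are determined by the color counts. Both graphs are knot-free. Also $K\ne V(G)$, since otherwise $V(G)$ would be a knot. By induction there is a color-preserving isomorphism from $G[K]$ to $H[L]$.

Match the pieces and combine these isomorphisms. Extend by any color-preserving bijection on the nodes in no block. The resulting map preserves adjacency between mixed colors. Between unmixed colors, adjacency depends only on the colors. This also covers the base case, in which there are no blocks. ∎

### A.3 Proof of Proposition 5

**The first step exists.** A stage starts with an equitable partition by (E4). Its region $R$ contains a tight class. If $R=V$, then no cluster has been created, so $G$ has diameter at most two. Otherwise some node outside $R$ has a neighbor in $R$. That node is a singleton class, so it is adjacent to a whole class of $R$, and this class is tight.

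If $R$ has several classes, the tight class is mixed with another one, because $R$ is a knot. This gives an available pair of type (B).

If $R$ is one class, then $J$ has degree $d$ with $1\le d\le(|R|-1)/2$. Pick any $c\in R$ and let $Q$ be its set of non-neighbors in $J$, so $|Q|\ge d$. If $Q$ were independent in $J$, each of its nodes would be adjacent to all $d$ neighbors of $c$. Those neighbors would have degree at least $|Q|+1>d$. So $Q$ contains an edge $ab$, as required.

**The nodes of a pair step exist.** By (E2), every piece meets every class of its block. In case (A), all nodes of $C'$ are near $p$ because groups are tight. In case (B), both classes lie in one block, and applying (E1) once or twice gives a node of $C'$ near $p$. If the classes are mixed, (E1) gives an adjacent node.

**An active block always supplies an available pair.** Call a block *served* if it contains the first class of an available pair. We show that after each step every active block is served. Before the first step, no block is active.

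*After a triple step.* A class of size two is not mixed with itself, so every block contains a class inside $R\setminus T$. If $R\setminus T$ has several classes, every block is served by (A). Otherwise $c$, which has a $J$-neighbor in $R\setminus T$, is $J$-adjacent to all of it. Then $Q=\{a,b\}$ and $|R\setminus T|=d\le2$. The loose edges form at most a matching between $\{a,b\}$ and $R\setminus T$, so no block is active.

*After a pair step.* Put $Z=\{p,p'\}$. We say *old* and *new* for objects before and after the step. Every old class contains at most one node of $Z$. By monotonicity, new blocks and pieces lie inside old ones.

First consider an old block disjoint from $Z$. By (E3), it keeps its classes and pieces, and its open classes stay open. If it was served by (B), it still is. Suppose it was served by (A) through a class $C''$. The group of $C''$ changes only if the step was of type (A) with $C''\subseteq\Gamma\setminus C$. In that case $C''\ne C'$ and $|C'|\ge|C''|\ge2$. The new group of $C''$ also contains the nonempty set $C'\setminus\{p'\}$, so the block is still served.

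Now let $B$ be an old block that meets $Z$. Suppose, for a contradiction, that a new block $S\subseteq B$ is active but not served. Note that $S\cap Z=\emptyset$. We use two observations.

**(O1)** *If $D_1$ is a closed new class of $S$, and $D$ is the old class containing it, then $D_1=D\setminus Z$.*

If $D_1$ is used, it is the unchanged class $\{a,b\}$ of the triple step, since all other used classes are singletons. Otherwise its group contains $D\setminus Z$. That group equals $D_1$, because $S$ is not served by (A).

**(O2)** *If $U_1$ is an open new class of $S$, then the old class $U\supseteq U_1$ is not tight, and all of $U\setminus Z$ is open.*

This follows from item 3 of the pair step.

Suppose first that no old loose edge leaves $S$. Then $S$ is a union of old pieces. By the choice of $p$ and $p'$, some largest old piece $K$ of $B$ meets $Z$, so $K\cap S=\emptyset$. For each closed class $D\setminus Z$ of $S$, we get $|K\cap D|\le|Z\cap D|\le1$. By (E2) and the maximality of $K$, every old piece contains at most one node of $D$. So $S$ is not active, a contradiction.

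There is therefore an old loose edge $uy$ with $u\in S$ and $y\notin S$. Let $U$ and $Y$ be the old classes of $u$ and $y$; they are mixed. Let $U_1$ be the new class of $u$. The edge is no longer loose, so $y$ is adjacent to all of $U_1$. In particular, $U_1$ is tight. By (E1), $y$ has a non-neighbor in $U$, so $U_1\ne U$.

*Case 1: $U_1$ is closed.* By (O1), $U_1=U\setminus\{x\}$ for some $x\in Z$. Thus $|U|\ge3$, and $x$ is the only non-neighbor of $y$ in $U$. As $y\ne x$ and $y\notin U_1$, we have $Y\ne U$. Every node of $Y$ is adjacent to all but one node of $U$, so $Y$ is tight. It is therefore closed after the step.

By (E1), some $y'\in Y$ is non-adjacent to $u$. It has both a neighbor and a non-neighbor in $U_1$, so its new class lies in $S$. By (O1), that class is $Y\setminus Z$. Since $y\notin S$, it follows that $y\in Z$. Then $Z=\{x,y\}$ consists of non-adjacent nodes of mixed classes, contrary to item 2 of the pair step.

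*Case 2: $U_1$ is open.* By (O2), $U$ is not tight. Since $S$ is active, it has a closed class, so $U_1$ is mixed with some other class $D_1$ of $S$. This class is closed, as otherwise $(U_1,D_1)$ would be available by (B). By (O1), $D_1=D\setminus Z$ for an old class $D\ne U$ that is mixed with $U$.

Let $u'\in U\setminus U_1$. If $u'$ had both a neighbor and a non-neighbor in $D_1$, its new class $U_2$ would be mixed with $D_1$. Then $U_2$ would avoid $Z$ and be open by (O2), making $(U_1,U_2)$ available by (B). So $u'$ is adjacent to all or none of $D_1$.

By (E1), however, $u'$ has a neighbor and a non-neighbor in $D$. Hence $D=D_1\cup\{x\}$ with $x\in Z$. In particular $|D|\ge3$, and $d(U,D)$ is $1$ or $|D|-1$. The second value would make $U$ tight. So $d(U,D)=1$, and every node of $U\setminus U_1$ is adjacent to $x$. Therefore
$$|U\setminus U_1|\le d(D,U)=|U|/|D|\le|U|/3.$$
Since $y$ is adjacent to all of $U_1$,
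$$\frac{d(U,Y)}{|Y|}=\frac{d(Y,U)}{|U|}\ge\frac23 .$$
Any two nodes of $U$ thus have a common neighbor in $Y$. So $U$ is tight, a contradiction.

**The clusters are disjoint.** Each step uses previously unused nodes of its region, so each stage ends. At its end, no block is active. A closed node in a piece $K$ is then a singleton class of the equitable partition $\mathcal C^K$, and so lies on no loose edge of $G[K]$. By monotonicity it lies in no knot. Hence:

**(P1)** *Child regions contain only nodes that are open at the end of the parent stage.*

Likewise, no region meets the root cluster. Sibling regions are disjoint by (E4). It follows that the clusters are disjoint, and that:

**(P2)** *Every cluster that meets a region is contained in it.*

Every stage has at least one step, and there are at most $N/2$ steps in total. The running time is therefore polynomial. ∎

### A.4 Proof of Proposition 6

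Knots are connected, so we work in one connected component $V$. Throughout, $\chi$ is the coloring for the final output of the policy. We prove the following invariant.

**(I)** *After the start, with $R=V$, and between the steps of any stage on a region $R$, nodes of $R$ with the same color lie in the same class of the current partition $\mathcal C$.*

A new stage inherits (I) from its parent or from the start.

**Stabilization.** Suppose (I) holds before a step. Two nodes of $R$ with the same color lie in one class, so they have the same neighbors outside $R$. By Lemma 2(1), they also have the same multiset of neighbor colors inside $R$. Thus $\chi^R$ is equitable. If $\chi^R$ refines the partition obtained by splitting classes in the step, it also refines its stabilization. The same holds at the start, where $\chi$ itself is equitable. It remains to check the splits, using Lemma 2(2).

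**Triple step.** All three nodes are pairwise near, because $R$ is tight. Nodes $a$ and $b$ each have exactly one adjacent mate, while $c$ has zero or two. So $\chi(c)\notin\{\chi(a),\chi(b)\}$, and each of $a,b$ has near mates of two different colors. This observation does not depend on (I).

The step closes all of $R$. By (P1), the stage has no children, so each node of $R\setminus T$ has at most one mate. Hence $\chi(a)$ and $\chi(b)$ do not occur in $R\setminus T$. A node of $R$ with color $\chi(c)$ has a mate of color $\chi(a)$. That mate lies in $R$ by (P2), so the node lies in $T$. Thus no color occurs in two of the sets $\{a,b\}$, $\{c\}$ and $R\setminus T$.

**Root cluster.** Here $a$ has one adjacent mate and $c$ has none, so $\chi(a)\ne\chi(c)$. Let $v\in V$ have color $\chi(b)$. Then $v$ has near mates of colors $\chi(a)$ and $\chi(c)$, so it lies in a cluster of size three.

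Its mate of color $\chi(a)$ has exactly one adjacent mate, and near mates of only one color. As shown above, no cluster from a triple step contains such a node. So $v$ lies in the root cluster, where only $b$ has two near mates. Hence $v=b$. Any node of $V$ with color $\chi(a)$ or $\chi(c)$ is then a mate of $b$. All three colors are therefore unique in $V$.

**Pair step.** After the step, $C\setminus\{p\}$ is a group. Every later pair of the stage lies within one group or within the open set. Existing groups only split or shrink, and new groups are formed from open nodes. So every later pair of this stage that meets $C$ lies inside $C$. By (P1), no child region meets $C$. The nodes of $C$ were unused before the step. Hence $\{p,p'\}$ is the only cluster of the final partition that meets both $C$ and $C'$.

Let $u\in R$ have color $\chi(p)$. It has a near mate $u'$ of color $\chi(p')$, and $u'\in R$ by (P2). By (I), $u\in C$ and $u'\in C'$, so $u=p$. Symmetrically, $p'$ is the only node of $R$ with its color. This proves (I).

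**No knot remains.** Suppose $W$ is a $\chi$-knot. By (I) and monotonicity, it is a $\mathcal C$-knot after the start, so it lies in a region. Whenever it lies in a region, it is a $\mathcal C$-knot at the end of that stage, so it lies in a child region. This is impossible because there are finitely many stages. ∎

### A.5 Proof of Theorem 7

Let $G$ and $H$ have at most $n$ nodes and be partitioned by any runs of $\pi^\star$. Suppose the network of Lemma 2 gives them the same histogram. By Lemma 2(1), $\chi$ is equitable on their disjoint union. By Proposition 6, neither graph contains a knot. Proposition 4 gives a color-preserving isomorphism, which also preserves features. This proves completeness.

Only finitely many histograms arise, and each determines the isomorphism type of its graph. For an invariant $f$, an MLP head can therefore map every histogram arising from $G$ to $f(G)$. ∎

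## B Proofs for the Lower Bounds

### B.1 Proof of Proposition 8

Let $\mathcal R$ be the set of $N/2$-regular graphs on $\{1,\dots,N\}$ with constant features. In all but an $o(1)$ fraction of them, every two nodes have $(1/4+o(1))N$ common neighbors [18, Theorem 2.1]. So almost all are *typical*, meaning that $|\mathcal N(u)\setminus\mathcal N(v)|\ge N/5$ for all $u\ne v$.

The *summary* of a graph under a partition $P$ consists of $P$, the subgraphs induced by its clusters, and the number of edges between each two clusters. On $\mathcal R$, message passing before pooling gives the same constant features for every graph. The summary therefore determines the output of IP-GNN. Suppose a policy makes IP-GNN complete. Then graphs to which it assigns the same summary are isomorphic.

Put $h_0=\lfloor N/(40s)\rfloor$. Fix a partition $P$ into clusters of size at most $s$, with $k\ge1$ non-singleton clusters. Let $h=\min(k,h_0)$, and let $X$ be the union of $h$ of these clusters. Then $|X|\le sh\le N/40$.

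**There are few summaries.** Let $G$ be typical. In each of the $h$ clusters choose two nodes $u,v$. Outside $X$ there are at least $N/6$ disjoint pairs $(x,y)$ with $x\in\mathcal N(u)\setminus\mathcal N(v)$ and $y\in\mathcal N(v)\setminus\mathcal N(u)$. Replacing $ux,vy$ by $uy,vx$ preserves all degrees and the summary. These replacements are independent. So at least $2^{hN/6}$ graphs of $\mathcal R$ share this summary, and typical graphs have at most $|\mathcal R|\,2^{-hN/6}$ summaries under $P$. Applying the same replacements to $\lfloor N/80\rfloor$ clusters of size two shows that $|\mathcal R|=2^{\Omega(N^2)}$.

**Each summary is assigned to few graphs.** We claim that at most $N^{O(sh+\log N)}$ graphs isomorphic to $G$ share its summary. If $h=h_0$, this follows from $N!\le N^{80sh}$.

Otherwise all clusters outside $X$ are singletons, so the summary determines $G-X$. Any two nodes differ in their adjacency to at least $N/6$ nodes outside $X$. Random sampling and a union bound give a set $L$ of $O(\log N)$ nodes outside $X$ on which all neighborhoods differ.

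Let $G'$ share the summary, and let $\varphi:G'\to G$ be an isomorphism. For $v\notin X$, the node $\varphi(v)$ is the unique node outside $\varphi(X)$ whose neighborhood in $\varphi(L)$ is $\varphi(\mathcal N_G(v)\cap L)$. Thus $\varphi$, and with it $G'$, is determined by the values of $\varphi$ on $X\cup L$. This proves the claim.

**Counting.** Each value of $h$ arises from at most $N^{O(sh)}$ partitions. The typical graphs that receive a non-singleton cluster therefore make up a fraction of $\mathcal R$ that is at most
$$\sum_{h\ge1}N^{O(sh+\log N)}\,2^{-hN/6}=o(1),$$
because $s\log N=o(N)$. So almost all graphs of $\mathcal R$ receive the partition into singletons. Their coarsened graphs are regular of equal order and degree, so they all have the same output. By completeness there are at most $N!=o(|\mathcal R|)$ of them, a contradiction. ∎

### B.2 Proof of Proposition 9

For $r\in\{2,3,5\}$, let $G_r$ be the graph on $\mathbb Z_{13}$, with constant features, in which nodes are adjacent when they differ by $\pm1$ or $\pm r$. These 4-regular graphs are pairwise non-isomorphic. Only $G_2$ contains a triangle. In $G_3$, nodes $0$ and $2$ have three common neighbors, while in $G_5$ no two nodes have more than two.

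An equivariant policy outputs a translation-invariant partition of each graph. Its clusters have equal size, and 13 is prime, so the partition is either $\{V\}$ or the partition into singletons. Two of the three graphs receive the same kind of partition.

In the first case, the only subgraph is the 4-regular graph itself. In the second, every padded subgraph is a star with four halo leaves, and every node has one core copy and four halo copies. In both cases, induction on the layers shows that the representation of a copy depends only on its core/halo bit and is the same in both graphs. The two graphs therefore receive the same output. ∎
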